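# AUTONOMOUS VISCOSITY APPROXIMATION OF ZEROS OF m-ACCRETIVE OPERATORS IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We remove the prescribed parameter sequences from the viscosity proximal point method. The viscosity weight $\beta$ is computed from the current point alone, by asking the step to have length $\psi(\beta)$. Here $\psi$ is a fixed gauge for which $\rho=\lim_{t\to0}\psi(t)/t\in[0,\infty]$ exists. Consider all $m$-accretive operators with a zero in Banach spaces that are uniformly smooth, or reflexive with a weakly continuous duality map. We prove that the iteration always converges in norm if and only if $\rho<\infty$, always converges to the viscosity solution if and only if $\rho=0$, and always has residual $O(1/n)$ if and only if $0<\rho<\infty$. In particular, one resolvent evaluation and one scalar equation define a 3-Lipschitz map all of whose Picard orbits converge in norm to zeros in these spaces. In every Banach space the orbits of this map have residual $O(1/n)$, and they converge linearly under a linear error bound on bounded sets.

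*Mathematics Subject Classification*: 47H06, 47H09, 47J25, 47J26.

*Key words and phrases*: Viscosity approximation, $m$-accretive operator, feedback rule, strong convergence, error bound.

## 1. INTRODUCTION

Throughout, $X$ is a real Banach space and $J$ is its normalized duality map. An operator $A\subset X\times X$ is accretive if, whenever $a\in Ax$ and $b\in Ay$, some $j\in J(x-y)$ satisfies $\langle a-b,j\rangle\ge0$. It is $m$-accretive if in addition $I+rA$ is onto for every $r>0$. Its resolvents $J_r=(I+rA)^{-1}$ are then nonexpansive, and their fixed points are the zeros of $A$.

By a gauge we mean an increasing homeomorphism of $[0,\infty)$. A gauge $\varphi$ defines the duality map $J_\varphi x=\varphi(\|x\|)\|x\|^{-1}Jx$, with $J_\varphi0=0$. This map is called weakly continuous if it is single-valued and sequentially weak-to-weak* continuous. We say that $X$ is *of class* (S) if it is uniformly smooth, or is reflexive and has a weakly continuous duality map.

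The iterates $J_r^nx$ need not converge in norm, even in Hilbert space [10]. The usual remedy, going back to Halpern [11], Reich [17] and Moudafi [15], is to mix in a contraction $f$. This selects a particular zero $Q(f)$, the viscosity solution (Lemma 2.1 below). Ceng, Petruşel and Wong [5] studied the hybrid scheme

$$
\begin{cases}y_n=\alpha_nx_n+(1-\alpha_n)J_{r_n}x_n,\\ x_{n+1}=\beta_nf(x_n)+(1-\beta_n)y_n,\end{cases}\tag{1.1}
$$

with the aim of proving strong convergence without assuming that any parameter tends to zero.

**Theorem CPW** ([5, Theorem 3.1]). *Let $X$ be of class* (S), *let $A$ be $m$-accretive with a zero and with $C=\overline{D(A)}$ convex, and let $f:C\to C$ be a contraction with constant $k$. Suppose that*

(i) *$\beta_n\le1-k$ eventually, and $\sum\beta_n=\infty$;*

(ii) *$0<\liminf\alpha_n\le\limsup\alpha_n<1$ and $\inf r_n>0$;*

(iii) *the successive differences of $r_n$ and of $\beta_n/(1-(1-\beta_n)\alpha_n)$ tend to zero.*

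*Then $x_n\to Q(f)$ if and only if $\beta_n(f(x_n)-x_n)\to0$.*

Unless $Q(f)$ is the fixed point of $f$, this criterion forces $\beta_n\to0$, so a vanishing schedule is still needed. A schedule with $\sum\beta_n=\infty$ is also slow on easy problems. If $\alpha_n=0$, $J_{r_n}\equiv p$ and $f\equiv u\ne p$ in (1.1), the errors $\|x_{n+1}-p\|=\beta_n\|u-p\|$ are not even summable. We therefore ask whether one can dispense with schedules and obtain strong convergence by iterating a single map.

In Hilbert space this is possible. The projection methods of Haugazeau type [2, 20] use no schedule. He, Xu, Dong and Mei [13] compute Halpern's weight from the current point and obtain strong convergence with residual $O(1/n)$; see also [12, 21, 22]. These constructions depend on the inner product. In normed spaces, good residual bounds are known for prescribed weights [8, 18] and for adaptive methods that carry parameters from step to step [4, 9]. We know of no earlier memoryless rule with strong convergence in all spaces of class (S).

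In this paper we introduce a family of such rules and determine which of them work. Let $T$ be nonexpansive. The main example is $T=\alpha I+(1-\alpha)J_r$ with constants $\alpha\in[0,1)$ and $r>0$. Put $T_t=tf+(1-t)T$. Fix a gauge $\psi$ whose *slope*

$$
\rho=\lim_{t\downarrow0}\psi(t)/t\in[0,\infty]
$$

exists. With the convention $\inf\emptyset=1$, define

$$
\beta(x)=\inf\{t\in(0,1]:\ \|T_tx-x\|\le\psi(t)\},\tag{1.2}
$$

and iterate

$$
x_{n+1}=\beta_nf(x_n)+(1-\beta_n)Tx_n,\qquad \beta_n=\beta(x_n).\tag{1.3}
$$

Once $Tx$ and $f(x)$ are known, (1.2) is a scalar problem. For resolvents of $m$-accretive operators with a zero in spaces of class (S), and arbitrary starting points, we prove the following classification.

| slope | norm convergence to a zero | convergence to $Q(f)$ | residual $O(1/n)$ |
|---|---|---|---|
| $\rho=0$ | always | always | can fail |
| $0<\rho<\infty$ | always | can fail | always |
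| $\rho=\infty$ | can fail | can fail | can fail |

A special case, which requires no information about the problem, is

$$
y_n=J_rx_n,\qquad x_{n+1}=y_n+\frac{\min\{1,\|x_{n+1}-x_n\|\}}{2(1+\|u-y_n\|)}\,(u-y_n),\tag{1.4}
$$

where $u\in X$ is arbitrary. This is the Picard iteration of a Lipschitz map. When $A$ has a zero, it converges in norm in spaces of class (S), has residual $O(1/n)$ in every Banach space, and converges linearly under a linear error bound (Corollary 3.2).

The weights produced by (1.2) still tend to zero along each orbit, but they are not prescribed. The classification concerns the rules (1.2), not every conceivable feedback rule. We claim no rate of norm convergence without an error bound.

Fixing a parameter through a scalar equation is familiar from proximal Newton methods [1]. To our knowledge, the division of the convergence proof according to whether the weights are summable goes back to [13]. The counterexample for $\rho=\infty$ adapts a construction of Bauschke and Tung [3].

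## 2. PRELIMINARIES

Let $C\subset X$ be closed and convex, let $T:C\to C$ be nonexpansive with $F=\mathrm{Fix}(T)\ne\emptyset$, and let $f:C\to C$ be a contraction with constant $k\in[0,1)$. Put $c=1-k$.

The map $T_t$ is $(1-ct)$-Lipschitz. For $t\in(0,1]$ it has a unique fixed point $z_t$, and

$$
\|x-z_t\|\le\frac{\|x-T_tx\|}{ct},\qquad x\in C.\tag{2.1}
$$

For $q\in F$ we have $\|T_tx-q\|\le(1-ct)\|x-q\|+t\|f(q)-q\|$. Hence every sequence $x_{n+1}=T_{\beta_n}x_n$ with $\beta_n\in[0,1]$ satisfies

$$
\|x_n-q\|\le\max\{\|x_0-q\|,\ \|f(q)-q\|/c\}.\tag{2.2}
$$

**Lemma 2.1** ([24, Theorem 4.1], [6, Theorem 3.1]; see [5, Lemmas 2.4 and 2.7]). *If $X$ is of class* (S), *then $z_t$ converges in norm as $t\to0$. Its limit $Q(f)$ belongs to $F$ and satisfies*

$$
\langle (I-f)Q(f),J(Q(f)-q)\rangle\le0,\qquad q\in F.
$$

**Lemma 2.2** ([23]). *Let $s_n\ge0$ and $s_{n+1}\le(1-\mu_n)s_n+\mu_n\nu_n$, where $\mu_n\in[0,1]$, $\sum\mu_n=\infty$ and $\limsup\nu_n\le0$. Then $s_n\to0$.*

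The next lemma is the standard argument of [19, 24]. We give a proof covering both kinds of spaces.

**Lemma 2.3.** *Let $X$ be of class* (S) *and let $x_{n+1}=T_{\beta_n}x_n$ with $\beta_n\in[0,1]$. If $\sum\beta_n=\infty$ and $\|x_n-Tx_n\|\to0$, then $x_n\to Q(f)$.*

*Proof.* We first note that, for bounded sequences,

$$
\|a_n-b_n\|\to0\quad\Longrightarrow\quad Ja_n-Jb_n\to0\ \text{ weak*}.\tag{2.3}
$$

In a uniformly smooth space this holds because $J$ is uniformly continuous on bounded sets. In the other case it suffices to treat subsequences along which $a_n\rightharpoonup a$ and $\|a_n\|\to s$. The case $s=0$ is trivial. If $s>0$, both $Ja_n$ and $Jb_n$ tend weak* to $s\varphi(s)^{-1}J_\varphi a$.

Put $z=Q(f)$. Since $t(f(z_t)-z_t)=(1-t)(z_t-Tz_t)$ and $I-T$ is accretive,

$$
\langle f(z_t)-z_t,J(x_n-z_t)\rangle\le t^{-1}\|x_n-Tx_n\|\,\|x_n-z_t\|.
$$

Take $t=t_n\to0$ with $\|x_n-Tx_n\|/t_n\to0$. Lemma 2.1, (2.2) and (2.3) give

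$$
\limsup\langle f(z)-z,J(x_n-z)\rangle\le0.
$$

Now pair $x_{n+1}-z=T_{\beta_n}x_n-T_{\beta_n}z+\beta_n(f(z)-z)$ with $J(x_{n+1}-z)$ and use $2ab\le a^2+b^2$. We obtain

$$
\|x_{n+1}-z\|^2\le(1-c\beta_n)\|x_n-z\|^2+2\beta_n\langle f(z)-z,J(x_{n+1}-z)\rangle,
$$

and Lemma 2.2 applies. ∎

**Lemma 2.4.** *If $A$ is $m$-accretive and $0\le\alpha<1$, then $\alpha I+(1-\alpha)J_r$ is a resolvent of an $m$-accretive operator having the same zeros as $A$.*

*Proof.* Let $\alpha>0$. The Yosida approximation $B=(I-J_{\alpha r})/(\alpha r)$ is $m$-accretive and has the same zeros as $A$. Given $x$, put $y=J_rx$, $a=(x-y)/r\in Ay$ and $w=y+\alpha ra$. Then $Bw=a$, so $w+(1-\alpha)rBw=x$. Also $w=\alpha x+(1-\alpha)y$. ∎

The last lemma estimates the steps of a perturbed proximal sequence in any Banach space. It combines the two-index inequality of Kobayashi [14] with a random walk argument of the kind used in [7].

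**Lemma 2.5.** *Let $A$ be $m$-accretive, let $q\in A^{-1}0$, and let $y_{j+1}=J_r(y_j+e_j)$ for $j\ge0$. Put $V_j=\|e_0\|+\sum_{i<j}\|e_{i+1}-e_i\|$. Then*

$$
\|y_{m+1}-y_m\|\le V_m+\frac{2\|y_0-q\|}{\sqrt m},\qquad m\ge1.
$$

*Proof.* Put $d=\|y_0-q\|$, $q_0=q$ and $q_{j+1}=J_r(q_j+e_j)$. By induction, $\|y_j-q_j\|\le d$ and $\|q_{j+1}-q_j\|\le V_j$. Therefore the numbers

$$
\delta_{i,j}=\|y_i-y_j\|-\sum_{l=i}^{j-1}V_l,\qquad 0\le i\le j,
$$

satisfy $\delta_{i,j}\le2d$ and $\delta_{i,i}=0$.

Let $1\le i<j$. Since $y_{i-1}+e_{i-1}-y_i\in rAy_i$, accretivity gives $x^*\in J(y_i-y_j)$ with

$$
\langle (y_{i-1}-y_j)+(y_i-y_{j-1})-2(y_i-y_j)+e_{i-1}-e_{j-1},\,x^*\rangle\ge0.
$$

As $\|e_{i-1}-e_{j-1}\|\le V_{j-1}-V_{i-1}$, it follows that

$$
2\|y_i-y_j\|\le\|y_{i-1}-y_j\|+\|y_i-y_{j-1}\|+V_{j-1}-V_{i-1}.
$$

This says exactly that $\delta_{i,j}\le\frac12(\delta_{i-1,j}+\delta_{i,j-1})$.

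Apply this inequality $m$ times, starting from $(m,m+1)$ and stopping whenever $i=j$. The first index is at least $1$ before each application. The gap $j-i$ performs a simple random walk started at $1$. By the reflection principle, it avoids $0$ for $m$ steps with probability $2^{-m}\binom m{\lfloor m/2\rfloor}\le m^{-1/2}$. Hence $\delta_{m,m+1}\le2d/\sqrt m$. ∎

## 3. MAIN RESULTS

We keep the assumptions of Section 2. From now on $\{x_n\}$ is generated by (1.2) and (1.3) from an arbitrary $x_0\in C$. The first theorem needs no geometric assumption.

**Theorem 3.1.** *Let $X$ be any Banach space. There is an index $n_0$, equal to $0$ if $\|f(x_0)-x_0\|\le\psi(1)$, with the following properties.*

(i) *For $n\ge n_0$ we have $\|x_{n+1}-x_n\|=\psi(\beta_n)$ and $\beta_{n+1}\le\beta_n$. Moreover, $\beta_n\to0$ and $\|x_n-Tx_n\|\to0$.*

(ii) *If $0<\rho<\infty$, then $\|x_n-Tx_n\|=O(1/n)$. If $\psi(t)=Rt$ and $D\ge\sup_{n\ge n_0}\|f(x_n)-Tx_n\|$, then*

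$$
\|x_n-Tx_n\|\le\frac{(R+D)^2}{cR(n-n_0)+R+D},\qquad n\ge n_0.
$$

(iii) *If $z_t\to z$ as $t\to0$, then $\limsup\|x_n-z\|\le\rho/c$.*

*Proof.* Call $x$ *admissible* if the set in (1.2) is nonempty. For such a point,

$$
\|T_{\beta(x)}x-x\|=\psi(\beta(x)).\tag{3.1}
$$

Indeed, continuity gives "$\le$", which settles the case $\beta(x)=0$. If $\beta(x)>0$, the opposite inequality holds for $0<t<\beta(x)$ and passes to the limit. If $\beta(x)=0$, then $Tx=x$, and $t\|f(x)-x\|\le\psi(t)$ for arbitrarily small $t>0$. Thus

$$
\beta(x)=0\quad\Longrightarrow\quad x\in F\ \text{ and }\ \|f(x)-x\|\le\rho.\tag{3.2}
$$

As long as the iterates are not admissible, we have $x_{n+1}=f(x_n)$ and

$$
\psi(1)<\|f(x_n)-x_n\|\le k^n\|f(x_0)-x_0\|.
$$

So there is a first admissible iterate $x_{n_0}$.

Suppose that $x_n$ is admissible. If $\beta_n=0$, the sequence is constant from then on. In any case, (3.1) gives

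$$
\|T_{\beta_n}x_{n+1}-x_{n+1}\|=\|T_{\beta_n}x_{n+1}-T_{\beta_n}x_n\|\le(1-c\beta_n)\psi(\beta_n).\tag{3.3}
$$

Hence $x_{n+1}$ is admissible and $\beta_{n+1}\le\beta_n$.

By (2.2) there is a finite $D\ge\sup_{n\ge n_0}\|f(x_n)-Tx_n\|$. Since $T_sx-T_tx=(s-t)(f(x)-Tx)$, relations (3.1) and (3.3) imply, for $n\ge n_0$,

$$
(\beta_n-\beta_{n+1})\|f(x_{n+1})-Tx_{n+1}\|\le2\psi(\beta_n)\tag{3.4}
$$

and

$$
\psi(\beta_{n+1})\le(1-c\beta_n)\psi(\beta_n)+D(\beta_n-\beta_{n+1}).
$$

Put $E_n=\psi(\beta_n)+D\beta_n$. The last inequality and (1.3) give

$$
E_{n+1}\le E_n-c\beta_n\psi(\beta_n),\qquad \|x_n-Tx_n\|\le E_n.\tag{3.5}
$$

Therefore $\sum\beta_n\psi(\beta_n)<\infty$. So $\beta_n\to0$ and $E_n\to0$, which proves (i).

If $0<\rho<\infty$, the ratio $\psi(t)/t$ stays in a compact subset of $(0,\infty)$ for $t\in(0,1]$. Hence $\beta_n\psi(\beta_n)\ge aE_n^2$ for some $a>0$. For $\psi(t)=Rt$ we may take $a=R/(R+D)^2$. By (3.5),

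$$
1/E_{n+1}\ge1/E_n+ca
$$

whenever $E_{n+1}>0$. Summing, and using $E_{n_0}\le R+D$ in the linear case, we obtain (ii).

Finally, for $n\ge n_0$ with $\beta_n>0$, (2.1) and (3.1) give

$$
\|x_n-z_{\beta_n}\|\le\frac{\psi(\beta_n)}{c\beta_n}.\tag{3.6}
$$

This proves (iii) if all the weights are positive. Otherwise the sequence stops at a point $p$ satisfying (3.2). Then (2.1) gives $\|p-z_t\|\le\rho/c$ for every $t$, and (iii) follows again. ∎

**Remark 3.1.** Let $f\equiv u=x_0\notin F$. By (2.2) we may take $R=D=2\,\mathrm{dist}(u,F)$, and the bound in (ii) becomes $4D/(n+2)$. The leading constant is the one known for prescribed Halpern weights in normed spaces [8]. The worst-case order $1/n$ cannot be improved even in Hilbert space [16].

**Theorem 3.2.** *Let $X$ be of class* (S) *and let $\rho<\infty$. Then $\{x_n\}$ converges in norm to a point $p\in F$, and*

$$
\|p-Q(f)\|\le\frac{\rho}{1-k}.
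$$

*In particular, $p=Q(f)$ when $\rho=0$.*

*Proof.* By Theorem 3.1, $\|x_n-Tx_n\|\to0$. We distinguish two cases.

**Case 1.** $\sum\beta_n=\infty$. Then $x_n\to Q(f)$ by Lemma 2.3.

**Case 2.** $\sum\beta_n<\infty$. Since $\rho<\infty$, the ratio $\psi(t)/t$ is bounded on $(0,1]$. Hence

$$
\sum_{n\ge n_0}\|x_{n+1}-x_n\|=\sum_{n\ge n_0}\psi(\beta_n)<\infty.
$$

The sequence converges, and its limit lies in $F$ because the residual tends to zero.

The estimate follows from Lemma 2.1 and Theorem 3.1(iii). ∎

**Corollary 3.1.** *Let $X$ be of class* (S) *and let $A$ be $m$-accretive with a zero. Let $C\supset D(A)$ be closed and convex, and let $f:C\to C$ be a contraction. Fix $\alpha\in[0,1)$ and $r>0$. In* (1.1) *take $\alpha_n=\alpha$, $r_n=r$ and*

$$
\beta_n=\inf\{t\in(0,1]:\|tf(x_n)+(1-t)y_n-x_n\|\le t^2\},\qquad \inf\emptyset=1.
$$

*Then $x_n\to Q(f)$ for every $x_0\in C$.*

*Proof.* Apply Theorem 3.2 with $T=\alpha I+(1-\alpha)J_r$ and $\psi(t)=t^2$. ∎

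We next show that the conditions on the slope are necessary.

**Theorem 3.3.** *Fix $r>0$ and a gauge $\psi$ with slope $\rho$. Consider* (1.3) *with $C=X$ and $T=J_r$, for all spaces $X$ of class* (S), *all $m$-accretive $A$ with a zero, all contractions $f$ and all $x_0$. Then*

(a) *$\{x_n\}$ always converges in norm if and only if $\rho<\infty$;*

(b) *$\{x_n\}$ always converges to $Q(f)$ if and only if $\rho=0$;*

(c) *$\|x_n-J_rx_n\|$ is always $O(1/n)$ if and only if $0<\rho<\infty$.*

*All the counterexamples can be taken in $\ell^2$, with $f$ constant.*

*Proof.* Sufficiency follows from Theorems 3.1 and 3.2. For necessity we may rescale $A$ and assume that $r=1$.

**Case 1.** $\rho>0$: *the limit need not be $Q(f)$.* Take $A=0$, $f\equiv0$ and $0<\|x_0\|<\rho$. Then $\beta(x_0)=0$, so the sequence stays at $x_0$, whereas $Q(f)=0$.

**Case 2.** $\rho=\infty$: *both norm convergence and the rate can fail.* For $j\ge1$ choose $\varepsilon_j\in(0,2^{-j}]$ such that $\psi(t)\ge(4^j+1)t$ on $(0,\varepsilon_j]$. We construct positive numbers $d_0,d_1,\dots$ with

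$$
1/d_{n+1}\ge1/d_n+2d_n,\tag{3.7}
$$

in consecutive blocks of indices $I_1,I_2,\dots$. The first term $a_j$ of block $j$ is any number in $(0,\varepsilon_j]$ compatible with (3.7). Inside the block we take equality in (3.7), and we end the block as soon as its sum is at least $j$.

For $n\in I_j$ we have $1/d_n\le1/a_j+2j\le2/a_j$. So the block is finite, its sum lies in $[j,j+1]$, and it has at least $j/a_j$ terms. Consequently

$$
\sum d_n=\infty,\qquad\sum d_n^2<\infty,\qquad\limsup nd_n=\infty.\tag{3.8}
$$

As in [3], consider the unit vectors $e(s)=e^{-s^2/2}(s^i/\sqrt{i!})_{i\ge0}$ in $\ell^2$. They satisfy $\langle e(s),e(s')\rangle=e^{-(s-s')^2/2}$ and tend weakly to $0$ as $s\to\infty$. Put

$$
s_n=\sum_{i<n}d_i,\qquad w_n=\exp\Big(-\frac12\sum_{i<n}d_i^2\Big)e(s_n).
$$

Then $w_n\rightharpoonup0$, $\|w_n\|\le1$, $\inf\|w_n\|>0$, and

$$
\langle w_{n+1},w_n-w_{n+1}\rangle=0,\qquad\|w_n-w_{n+1}\|^2=\|w_n\|^2(1-e^{-d_n^2}).\tag{3.9}
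$$

We claim that the set

$$
\Gamma=\{(\lambda w_{n+1},\ \lambda(w_n-w_{n+1})):\lambda\ge0,\ n\ge0\}
$$

is monotone. By (3.9) it suffices to show, for $m<n$, that

$$
\langle w_{m+1},w_n\rangle+\langle w_m,w_{n+1}\rangle\le2\langle w_{m+1},w_{n+1}\rangle.
$$

Put $\delta=s_{n+1}-s_{m+1}$, $\xi=d_n\delta$ and $\eta=d_m\delta$. After division by $\langle w_{m+1},w_{n+1}\rangle$, the inequality reads $e^\xi+e^{-\eta}\le2$. Since $\{d_n\}$ decreases, (3.7) gives

$$
1/d_n-1/d_m\ge2\sum_{i=m}^{n-1}d_i\ge2\delta,
$$

that is, $1/\xi\ge1/\eta+2$. Hence $\xi<1$ and

$$
e^\xi+e^{-\eta}\le\frac1{1-\xi}+\frac1{1+\eta}\le2.
$$

This proves the claim.

Let $A$ be a maximal monotone extension of $\Gamma$. It is $m$-accretive by Minty's theorem, $0\in A0$, and $T=J_1$ maps $\lambda w_n$ to $\lambda w_{n+1}$ for $\lambda\ge0$. Take $f\equiv0$ and $x_0=w_0$. Then

$$
x_n=\lambda_nw_n,\qquad\lambda_n=\prod_{i<n}(1-\beta_i).
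$$

For $n\in I_j$ and $t=4^{-j}d_n$, (3.9) gives

$$
\|T_tx_n-x_n\|\le d_n+t=(4^j+1)t\le\psi(t).
$$

Thus $\beta_n\le4^{-j}d_n<1$ and $\sum\beta_n\le\sum_j(j+1)4^{-j}<\infty$. It follows that $\inf\lambda_n>0$. So $x_n$ tends to $0$ weakly but does not converge in norm. Also $\|x_n-Tx_n\|$ is bounded below by a positive multiple of $d_n$, so by (3.8) it is not $O(1/n)$.

**Case 3.** $\rho=0$: *the rate can fail.* Choose $\mu_j\downarrow0$ in $(0,1/4]$ such that $\psi(t)\le4^{-j}t$ on $(0,4\mu_j]$. Let $A$ be the diagonal operator on $\ell^2$ with entries $\mu_j$, and let $f\equiv u=(2^{-j})_{j\ge1}$. Then $F=\{0\}$, and the $j$th coordinate of $z_t$ is

$$
z_t(j)=2^{-j}\,\frac{t(1+\mu_j)}{t+\mu_j}.
$$

By Theorem 3.2, $x_n\to0$, and by (3.2) all the weights are positive. Since $\psi(t)=o(t)$, relations (1.3), (3.1) and (3.4) give

$$
\|x_n-Tx_n\|/\beta_n\to\|u\|,\qquad\beta_{n+1}/\beta_n\to1.\tag{3.10}
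$$

Let $m_j$ and $n_j$ be the first indices with $\beta_n\le4\mu_j$ and $\beta_n\le\mu_j$, respectively. For large $j$ we have $\beta_{m_j}\ge3\mu_j$ and $\beta_{n_j}\ge\mu_j/2$. Hence

$$
z_{\beta_{m_j}}(j)-z_{\beta_{n_j}}(j)\ge\Big(\frac34-\frac58\Big)2^{-j}.
$$

By (3.6), for large $j$,

$$
\|x_{m_j}-x_{n_j}\|\ge2^{-j}/8-2\cdot4^{-j}\ge2^{-j}/16.
$$

Each step between these two indices has length at most $4^{1-j}\mu_j$. Therefore $n_j\ge2^j/(64\mu_j)$ and $n_j\beta_{n_j}\ge2^j/128$. By (3.10), the residual is not $O(1/n)$. ∎

A linear gauge with large enough slope also exploits an error bound, without using its constant or its exponent.

**Theorem 3.4.** *Let $X$ be any Banach space. Let $T$ be the restriction to $C$ of $\alpha I+(1-\alpha)J_r$, where $A$ is $m$-accretive and $0\le\alpha<1$. Let $\psi(t)=Rt$. Suppose that $\limsup\|f(x_n)-Tx_n\|<R$ and that, for some $\kappa>0$ and $\gamma\in(1/2,1]$,*

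$$
\mathrm{dist}(x_n,A^{-1}0)\le\kappa\|x_n-Tx_n\|^\gamma\quad\text{for all large }n.\tag{3.11}
$$

*Then $\{x_n\}$ converges in norm to a zero $p$ of $A$. If $\gamma=1$, then $\|x_n-p\|=O(\lambda^n)$ for some $\lambda\in(0,1)$. If $\gamma<1$, then*

$$
\|x_n-Tx_n\|=O\big(n^{-1/(2-2\gamma)}\big),\qquad\|x_n-p\|=O\big(n^{-(2\gamma-1)/(2-2\gamma)}\big).
$$

*Proof.* By Lemma 2.4 we may assume that $T$ is a resolvent. Discarding finitely many terms, we may also assume that $n_0=0$, that (3.11) holds for all $n$, and that $\|f(x_n)-Tx_n\|\le D=\theta R$ with $\theta<1$. Put

$$
\ell_n=\|x_{n+1}-x_n\|=R\beta_n,\qquad y_n=Tx_n,\qquad e_n=\beta_n(f(x_n)-y_n).
$$

If some $\ell_n$ vanishes, the sequence stops at a zero. So assume that all $\ell_n>0$. We have $x_{n+1}=y_n+e_n$, $\|e_n\|\le\theta\ell_n$ and $\|x_n-Tx_n\|\le2\ell_n$.

By (3.5), $c\beta_n\ell_n\le(1+\theta)(\ell_n-\ell_{n+1})$. Since $f-T$ is 2-Lipschitz,

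$$
\|e_{n+1}-e_n\|\le D(\beta_n-\beta_{n+1})+2\beta_n\ell_n\le K(\ell_n-\ell_{n+1}),\qquad K=5/c.
$$

Apply Lemma 2.5 to $y_n,y_{n+1},\dots$, and use

$$
\ell_{n+m+1}\le\|y_{n+m+1}-y_{n+m}\|+\|e_{n+m+1}-e_{n+m}\|.
$$

Since $\|y_n-q\|\le\|x_n-q\|$ for every zero $q$, we get

$$
\ell_{n+m+1}\le\theta\ell_n+K(\ell_n-\ell_{n+m+1})+\frac{2\,\mathrm{dist}(x_n,A^{-1}0)}{\sqrt m}.
$$

By (3.11) the last term is at most $(1-\theta)\ell_n/2$ once $m\ge M\ell_n^{2\gamma-2}$, where $M=64\kappa^2/(1-\theta)^2$. With $\sigma=(1-\theta)/(2+2K)$, this shows that

$$
m\ge M\ell_n^{2\gamma-2}\quad\Longrightarrow\quad\ell_{n+m+1}\le(1-\sigma)\ell_n.\tag{3.12}
$$

If $\gamma=1$, then (3.12) and the monotonicity of $\{\ell_n\}$ give geometric decay.

If $\gamma<1$, put $L_i=(1-\sigma)^i\ell_0$ and let $N_i$ be the first index with $\ell_n\le L_i$. Either $N_{i+1}=N_i$, or $\ell_{N_i}>L_{i+1}$ and (3.12) applies at $N_i$. In both cases

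$$
N_{i+1}-N_i\le2+ML_{i+1}^{2\gamma-2}.
$$

Summing a geometric series gives $N_{i+1}\le M'L_i^{2\gamma-2}$ for a constant $M'$. For $n\ge1$ with $N_i\le n<N_{i+1}$, we conclude that

$$
\ell_n\le L_i\le(M'/n)^{1/(2-2\gamma)}.
$$

The exponent exceeds $1$. So for every $\gamma\in(1/2,1]$ the series $\sum\ell_n$ converges, $x_n$ tends to a zero $p$, and the rates follow from $\|x_n-p\|\le\sum_{i\ge n}\ell_i$. ∎

A suitable choice of $f$ makes the assumption on $R$ automatic.

**Corollary 3.2.** *Let $A$ be an $m$-accretive operator with a zero in a Banach space $X$, and fix $r>0$ and $u\in X$. Equation* (1.4) *determines $x_{n+1}=\Phi(x_n)$ uniquely. The map $\Phi:X\to X$ is 3-Lipschitz, and $\mathrm{Fix}(\Phi)=A^{-1}0$. For every $x_0\in X$ the following hold.*

(i) *$\|x_n-J_rx_n\|=O(1/n)$.*

(ii) *If $X$ is of class* (S), *then $\{x_n\}$ converges in norm to a zero of $A$.*

(iii) *Let $\gamma\in(1/2,1]$. If on each bounded set $\mathrm{dist}(x,A^{-1}0)\le\kappa\|x-J_rx\|^\gamma$ for some $\kappa$, then $\{x_n\}$ converges in norm to a zero with the rates of Theorem 3.4. In particular, it converges linearly when $\gamma=1$.*

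*Proof.* Write $T=J_r$ and, for $t\in[0,1]$,

$$
h_t(y)=y+\frac{t\,(u-y)}{2(1+\|u-y\|)}.
$$

Then $\|h_t(y)-h_s(y)\|\le|t-s|/2$. With $a=\|y-u\|$ and $b=\|y'-u\|$,

$$
h_t(y)-h_t(y')=\Big(1-\frac t{2(1+a)}\Big)(y-y')+\frac{t(a-b)}{2(1+a)(1+b)}\,(y'-u).
$$

Since $|a-b|\le\|y-y'\|$, this gives

$$
\|h_t(y)-h_t(y')\|\le\Big(1-\frac t{2(1+a)(1+b)}\Big)\|y-y'\|.\tag{3.13}
$$

Equation (1.4) says that $\Phi x=h_t(Tx)$, where $t=\min\{1,\|h_t(Tx)-x\|\}$. The right side of this scalar equation is a $\frac12$-contraction of $[0,1]$, so it has exactly one solution $t(x)$. Clearly $\Phi x=x$ if and only if $Tx=x$. Moreover,

$$
\|\Phi x-\Phi x'\|\le\|x-x'\|+\tfrac12|t(x)-t(x')|\le\tfrac32\|x-x'\|+\tfrac12\|\Phi x-\Phi x'\|,
$$

so $\Phi$ is 3-Lipschitz.

Let $C$ be a closed ball centered at a zero of $A$ and containing $u$ and $x_0$. It is invariant under $T$ and $h_1$. By (3.13), $f=h_1\circ T$ is a contraction of $C$. We have $T_t=h_t\circ T$ and $\|f(x)-Tx\|\le\frac12$. The function $t\mapsto t-\|T_tx-x\|$ is therefore strictly increasing, and for $\psi(t)=t$ rule (1.2) gives $\beta(x)=t(x)$. Thus (1.4) is an instance of (1.3), and Theorems 3.1, 3.2 and 3.4 apply. ∎

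**Remark 3.2.** The limit in Corollary 3.2 can depend on $x_0$, while the rule in Corollary 3.1 can be discontinuous. One of these defects is unavoidable, already on the real line. Let $x_{n+1}=G(x_n,J_rx_n,f(x_n))$ with $G$ continuous, and take $f\equiv0$. If an orbit converges to the zero of $Ax=x-1$, then $G(1,1,0)=1$. For $A=0$, the orbit starting at $1$ then never approaches $Q(f)=0$.

Finally, some smoothness is needed in Theorem 3.2.

**Theorem 3.5.** *Let $X$ be a Banach space that is not smooth, let $\rho<\infty$ and let $r>0$. There are an $m$-accretive operator $A$ with a zero and a constant map $f$ such that, for $T=J_r$, no sequence generated by* (1.3) *converges, even weakly.*

*Proof.* Choose a unit vector $v$ and distinct norm-one functionals $g_1,g_2$ with $g_1(v)=g_2(v)=1$. Put $g=g_2-g_1$, and choose $u$ with $g(u)=a:=20(\rho+1)$. Then $\mathrm{dist}(u,\mathbb Rv)\ge10(\rho+1)$.

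Let $\chi(s)$ be the Lebesgue measure of

$$
(-\infty,s]\cap\bigcup_{i=2,4,6,\dots}\Big[\frac1{(i+1)!},\frac1{i!}\Big],
$$

and define $Sx=\big(g_1(x)+\chi(g(x))\big)v$. The function $\chi$ is nondecreasing and 1-Lipschitz. So the coefficient of $v$ in $Sx-Sy$ lies between $g_1(x-y)$ and $g_2(x-y)$, and $S$ is nonexpansive. Hence $A=I-S$ is $m$-accretive, and its zero set is $\mathbb Rv$. Take $f\equiv u$.

The definition of $z_t$ gives $Tz_t=J_{r/t}u$. With $\tau=t/(t+r)$, direct substitution shows that

$$
J_{r/t}u=\tau u+\frac{1-\tau}{\tau}\big(\tau g_1(u)+\chi(\tau a)\big)v.
$$

Since $z_t-Tz_t=t(u-Tz_t)\to0$, it follows that

$$
g_1(z_t)=g_1(u)+a\,\frac{\chi(\tau a)}{\tau a}+o(1)\qquad(t\to0).\tag{3.14}
$$

By (3.2) all the weights are positive. Also

$$
\mathrm{dist}(Tx_n,\mathbb Rv)\le\|ATx_n\|=\|x_n-Tx_n\|/r\to0,
$$

so $\|u-Tx_n\|\ge9(\rho+1)$ for large $n$. By (3.4), $\beta_{n+1}\ge\frac79\beta_n$ eventually. The numbers $a\beta_n/(\beta_n+r)$ therefore meet the interval $[1/(2\cdot i!),1/i!]$ for every large $i$.

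On this interval, $\chi(s)/s$ is within $2/(i+1)$ of $1$ when $i$ is even, and within $2/(i+1)$ of $0$ when $i$ is odd. From (3.6) and (3.14) we conclude that

$$
\limsup g_1(x_n)-\liminf g_1(x_n)\ge a-2\rho>0.\qquad∎
$$

**Remark 3.3.** A smooth finite-dimensional space is uniformly smooth. Hence, for a gauge of finite slope, (1.3) converges for all data in a finite-dimensional space exactly when the space is smooth. In infinite dimensions, the proof of Theorem 3.2 uses only smoothness, property (2.3) and the norm convergence of $z_t$. We do not characterize the infinite-dimensional spaces in which its conclusion holds.
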